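\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cSbar}{\overline{\mathcal{S}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}

\allowdisplaybreaks[4]

\title[Univariate Functions of Slater Determinants]{Representation of Anti-Symmetric Functions by Univariate Functions of Linearly Many Slater Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the ansatz $\sum_{k=1}^m g_k(D_k)$ for anti-symmetric functions of $n\geq 2$ particles in $\bR^d$, where the $D_k$ are Slater determinants of one-particle orbitals and the $g_k$ are odd functions of one real variable. With smooth orbitals and smooth $g_k$, both chosen according to the target and the accuracy, $m=7nd+6$ terms approximate every anti-symmetric $H^1$ function arbitrarily well in the energy norm. Fewer than $nd$ determinants with $C^1$ orbitals do not suffice, even with a multivariate Lipschitz outer function. On a compact domain, $2nd+1$ fixed determinants with Lipschitz orbitals represent every continuous anti-symmetric function exactly, with a single continuous $g$. This number is optimal for fixed bases when the domain has an interior point.
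\end{abstract}

\maketitle

\section{Introduction}

Fix $n\geq 2$, $d\geq 1$, and $\Omega\subseteq\bR^d$, and write $\bfx=(\bfx_1,\dots,\bfx_n)\in\Omega^n$ for a configuration of $n$ particles. A function $f:\Omega^n\to\bR$ is (totally) anti-symmetric when
\begin{equation}\label{eq:antisym}
    f(\bfx_{\sigma(1)},\dots,\bfx_{\sigma(n)})=(-1)^\sigma f(\bfx_1,\dots,\bfx_n),\quad\forall~\sigma\in S_n.
\end{equation}
The basic examples are the Slater determinants
\begin{equation*}
    D(\bfx)=\det\big(\varphi_l(\bfx_i)\big)_{1\leq i,l\leq n},
\end{equation*}
whose orbitals $\varphi_1,\dots,\varphi_n:\Omega\to\bR$ each depend on one particle.

Wavefunctions of identical fermions satisfy \eqref{eq:antisym}, so a variational method for fermions needs an ansatz with this symmetry. No fixed number of Slater determinants is enough if they are combined linearly, since a sum of $m$ of them has a one-particle density matrix of rank at most $mn$. Neural network wavefunctions therefore let each orbital depend on all particles \cite{hermann2020,pfau2020}. The expressive power of such backflow determinants is studied in \cite{han2022,huang2023,hutter2020}.

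Chen and Lu \cite{chen2023} took another route. They showed that on a compact domain every continuous anti-symmetric function equals $g(\eta_1,\dots,\eta_m)$, where $g$ is continuous and odd, the $\eta_k$ are fixed anti-symmetric basis functions, and $m$ is polynomial in $n$ and $d$. Later work lowered the number of anti-symmetric functions to $O(nd)$ \cite{ye2024}, gave a bi-Lipschitz version with $2nd+1$ features \cite{dym2025}, and developed architectures that multiply a few determinants by symmetric factors \cite{fu2025,fu2026}. Carleo and Rossi \cite{carleo2026} proved completeness in the energy norm for an ansatz built on one fixed determinant. All these representations contain an unknown function whose number of variables grows with $n$.

In this work we remove that function. We consider
\begin{equation}\label{eq:ansatz}
    g_1\big(D_1(\bfx)\big)+g_2\big(D_2(\bfx)\big)+\dots+g_m\big(D_m(\bfx)\big),
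\end{equation}
where the $D_k$ are ordinary Slater determinants and the $g_k:\bR\to\bR$ are odd. There is no backflow and no symmetric factor. We prove that the number of terms needed is linear in $nd$, in two senses.
\begin{itemize}
    \item On a compact domain, $2nd+1$ fixed determinants with Lipschitz orbitals represent every continuous anti-symmetric function exactly. If the domain has an interior point, no smaller fixed basis does (Theorem~\ref{thm:exact}).
    \item If smooth orbitals and smooth $g_k$ may be chosen according to the target and the accuracy, then $7nd+6$ terms approximate every anti-symmetric function in $H^1_0$ (Theorem~\ref{thm:energy}). At least $nd$ determinants with $C^1$ orbitals are necessary, even if the sum in \eqref{eq:ansatz} is replaced by any locally Lipschitz function of $D_1,\dots,D_m$ (Theorem~\ref{thm:lower}).
\end{itemize}
The first statement is a fermionic version of Kolmogorov's superposition theorem \cite{kolmogorov1957}, and we prove it by adapting a classical argument. The second is our main result. It controls the kinetic energy, so it implies that $21n+6$ determinants suffice to approach the ground state energy of a molecule with $n$ electrons. It needs a different proof, because the terms in Kolmogorov's construction oscillate rapidly and their derivatives are not controlled.

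These theorems count determinants and not parameters. The orbitals and the functions $g_k$ that we construct become more oscillatory as the accuracy increases, and we prove no convergence rate. We also leave open the exact threshold between $nd$ and $7nd+6$.

\section{Results}

Throughout, $N=nd$, $[M]=\{1,\dots,M\}$, and $x_{i,j}$ denotes the $j$-th coordinate of $\bfx_i$. A function on $[M]^n$ is called anti-symmetric if it obeys the rule \eqref{eq:antisym}. Such a function vanishes on every tuple with a repeated entry.

\subsection{Exact representation by a fixed basis}

For $\phi:\Omega\to\bR$, let
\begin{equation*}
    V[\phi](\bfx)=\prod_{1\leq i<j\leq n}\big(\phi(\bfx_j)-\phi(\bfx_i)\big).
\end{equation*}
This is the Slater determinant with orbitals $1,\phi,\dots,\phi^{n-1}$. The basis in \cite{chen2023} consists of such determinants with linear $\phi$, multiplied by symmetric functions. With nonlinear $\phi$ the symmetric functions can be dropped and the outer function can be made univariate.

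\begin{theorem}\label{thm:exact}
    Given $n\geq 2$ and $d\geq 1$, let $\Omega\subset\bR^d$ be compact.
    \begin{itemize}
        \item[(i)] There are Lipschitz functions $\phi_1,\dots,\phi_{2nd+1}:\Omega\to\bR$ with the following property. For every continuous anti-symmetric $f:\Omega^n\to\bR$ there is a continuous odd $g:\bR\to\bR$ with $\|g\|_\infty\leq 2\|f\|_\infty$ and
        \begin{equation*}
            f(\bfx)=\sum_{k=1}^{2nd+1}g\big(V[\phi_k](\bfx)\big),\quad\forall~\bfx\in\Omega^n.
        \end{equation*}
        \item[(ii)] Suppose that $\Omega$ has an interior point, and let $\eta_1,\dots,\eta_m:\Omega^n\to\bR$ be continuous. If every continuous anti-symmetric function equals $\sum_{k=1}^m g_k\circ\eta_k$ for some continuous $g_k:\bR\to\bR$, then $m\geq 2nd+1$.
    \end{itemize}
\end{theorem}

Both Theorem~\ref{thm:exact} and Theorem~\ref{thm:energy} rest on the fact that the value of one generic determinant identifies a finite configuration. For $\bfz\in\bR^M$ and $\bfq\in[M]^n$, put
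\begin{equation*}
    V_\bfz(\bfq)=\prod_{1\leq i<j\leq n}(z_{q_j}-z_{q_i}).
\end{equation*}
We call $\bfz$ separating if its entries are distinct and $|V_\bfz(\bfq)|=|V_\bfz(\bfq')|\neq 0$ holds only when $\bfq'$ is a permutation of $\bfq$.

\begin{lemma}\label{lem:code}
    Separating vectors are dense in $\bR^M$. If $\bfz$ is separating and $a:[M]^n\to\bR$ is anti-symmetric, then $a=h\circ V_\bfz$ for some odd $h\in C_c^\infty(\bR)$ with $\|h\|_\infty\leq\max|a|$.
\end{lemma}

\begin{proof}
    Suppose that $\bfq$ has distinct entries. Since $n\geq 2$, the polynomial $V_\bfz(\bfq)$ in $\bfz$ involves exactly the variables $z_{q_1},\dots,z_{q_n}$. Hence $V_\bfz(\bfq)^2-V_\bfz(\bfq')^2$ is a nonzero polynomial unless $\bfq'$ is a permutation of $\bfq$. This proves the density.

    Let $\bfz$ be separating. Both $V_\bfz$ and $a$ are anti-symmetric, so $V_\bfz(\bfq)\mapsto a(\bfq)$ is a well-defined odd function on a finite subset of $\bR$. Extend it by disjoint bump functions placed symmetrically about $0$.
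\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
    (i) After an affine change of variables, $\Omega\subseteq[0,1]^d$. A continuous anti-symmetric function extends to the cube with the same norm, by Tietze's theorem followed by anti-symmetrization. We may therefore take $\Omega=[0,1]^d$. Set $m=2N+1$.

    Let $\mathcal{X}$ be the set of families $(\psi_{k,j},\theta_k)_{k\in[m],j\in[d]}$ in which $\psi_{k,j}:[0,1]\to[0,1]$ is continuous and nondecreasing and $\theta_k:[0,d]\to\bR$ is $1$-Lipschitz. It is complete in the uniform metric. Each family defines the functions
    \begin{equation}\label{eq:phi}
        \phi_k(\bfy)=\theta_k\big(\psi_{k,1}(y_1)+\dots+\psi_{k,d}(y_d)\big),\quad k\in[m].
    \end{equation}
    For a continuous anti-symmetric $f$ with $\|f\|_\infty=1$, let $U_f\subseteq\mathcal{X}$ consist of the families for which some continuous odd $g$ satisfies
    \begin{equation}\label{eq:step}
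        \|g\|_\infty\leq\frac1m,\qquad\Big\|f-\sum_{k=1}^m g\circ V[\phi_k]\Big\|_\infty<1-\frac{3}{4m}.
    \end{equation}
    The set $U_f$ is open. We show that it is dense.

    Start from any family and take a large integer $L$. The open sets
    \begin{equation*}
        G_k=\bigcup_{l\in\bZ}\Big(\frac{lm+k-1}{mL},\frac{lm+k}{mL}\Big),\quad k\in[m],
    \end{equation*}
    are pairwise disjoint. The components of $[0,1]\setminus G_k$ are closed intervals of length less than $1/L$, and we call a product of $d$ of them a $k$-cell. Replace $\psi_{k,j}$ by a nondecreasing function that is constant on these intervals and linear between them. The change is uniformly small when $L$ is large. A further small change of the constants makes $\sum_j\psi_{k,j}(y_j)$ take different values on different $k$-cells.

    Next, multiply $\theta_k$ by a number slightly less than $1$ and add small tent functions centered at these values. The constant values of the $\phi_k$ on their cells can then be varied freely in an open set. List the cells of all $m$ kinds as $Q_1,\dots,Q_M$. By Lemma~\ref{lem:code}, we can make the vector $\bfz$ of these values separating.

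    Choose a point $\bfp_q\in Q_q$ for each $q$. Let $a(\bfq)=f(\bfp_{q_1},\dots,\bfp_{q_n})/m$ if $Q_{q_1},\dots,Q_{q_n}$ are of the same kind, and let $a(\bfq)=0$ otherwise. Lemma~\ref{lem:code} gives an odd $g$ with $g\circ V_\bfz=a$ and $\|g\|_\infty\leq 1/m$. If every particle of $\bfx$ lies in a $k$-cell, then
    \begin{equation*}
        \big|f(\bfx)/m-g(V[\phi_k](\bfx))\big|\leq\epsilon/m,
    \end{equation*}
    where $\epsilon<1/(4m)$ for large $L$ by the uniform continuity of $f$. Each of the $N$ coordinates of $\bfx$ lies in at most one $G_k$, so there are at most $N$ other indices $k$. For these the left-hand side is at most $2/m$. The total error is at most $\epsilon+2N/m<1-3/(4m)$, which proves the density.

    By Baire's theorem, one family belongs to $U_f$ for all $f$ in a countable dense subset of the unit sphere of continuous anti-symmetric functions. Fix this family. By \eqref{eq:step} and scaling, every continuous anti-symmetric $f$ admits a continuous odd $g$ with
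    \begin{equation*}
        \|g\|_\infty\leq\frac{\|f\|_\infty}{m},\qquad\Big\|f-\sum_{k=1}^m g\circ V[\phi_k]\Big\|_\infty\leq\Big(1-\frac1{2m}\Big)\|f\|_\infty.
    \end{equation*}
    The remainder is again anti-symmetric. Repeating the step and summing the geometric series gives an exact representation with $\|g\|_\infty\leq 2\|f\|_\infty$.

    It remains to make the $\phi_k$ Lipschitz. Let $\omega$ be the increasing homeomorphism of $[0,1]$ proportional to $t+\sum_{k,j}(\psi_{k,j}(t)-\psi_{k,j}(0))$. Each $\psi_{k,j}\circ\omega^{-1}$ is Lipschitz. Applying $\omega$ to all $N$ coordinates preserves continuity and anti-symmetry, so we may replace $\psi_{k,j}$ by $\psi_{k,j}\circ\omega^{-1}$ in \eqref{eq:phi}.

    (ii) We use the following theorem of Sternfeld \cite{sternfeld1985}. Let $X$ be a compact metric space of dimension $N\geq 2$ and let $\eta_1,\dots,\eta_m\in C(X)$. If every function in $C(X)$ has the form $\sum_k g_k\circ\eta_k$ with $g_k\in C(\bR)$, then $m\geq 2N+1$.

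    Let $X$ be a product of $n$ disjoint closed cubes in $\Omega$. Its images under $S_n$ are pairwise disjoint, so every function in $C(X)$ extends to a continuous anti-symmetric function on $\Omega^n$. Sternfeld's theorem thus applies to $X$.
\end{proof}

The category argument above is due to Hedberg \cite{hedberg1971} and Kahane \cite{kahane1975}. Lipschitz inner functions were first obtained by Fridman \cite{fridman1967}, and the change of variables $\omega$ is from \cite{kahane1975}. Ostrand \cite{ostrand1965} extended Kolmogorov's theorem to compact metric spaces, which include the quotient of $\Omega^n$ by even permutations, but his inner functions are unstructured functions of all particles. What is new in Theorem~\ref{thm:exact} is that the inner functions are Slater determinants.

\begin{remark}
    Part (i) also holds on $(\bR^d)^n$ for continuous anti-symmetric functions that vanish at infinity. It suffices to apply a Lipschitz homeomorphism $\bR\to(0,1)$ to each coordinate.
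\end{remark}

\subsection{Completeness in the energy norm}

A variational calculation needs trial functions whose gradients converge. Theorem~\ref{thm:exact} does not provide them, and its basis cannot be made smoother: Vitushkin and Henkin \cite{vitushkin1967} proved that sums of continuous functions of finitely many fixed $C^1$ functions are nowhere dense in the continuous functions on a square. We now let the orbitals vary.

Let $\Omega\subseteq\bR^d$ be open and nonempty. Denote by $H_a$ the space of anti-symmetric functions in $H_0^1(\Omega^n)$, with the norm $(\|f\|_{L^2}^2+\|\nabla f\|_{L^2}^2)^{1/2}$. For $\Omega=\bR^d$ it is the anti-symmetric part of $H^1(\bR^N)$. Let $\cS_m\subset H_a$ be the set of functions \eqref{eq:ansatz} with orbitals in $C_c^\infty(\Omega)$ and odd $g_k\in C^\infty(\bR)$, and let $\cSbar_m$ be its closure. Note that $\cSbar_m$ is invariant under scalar multiplication and that $\cSbar_m+\cSbar_{m'}\subseteq\cSbar_{m+m'}$.

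\begin{theorem}\label{thm:energy}
    For $n\geq 2$, $d\geq 1$, and any nonempty open $\Omega\subseteq\bR^d$, the set $\cS_{7nd+6}$ is dense in $H_a$.
\end{theorem}

\begin{remark}
    By Hardy's inequality, the quadratic form of a molecular Coulomb Hamiltonian is continuous on $H^1(\bR^{3n})$. The infimum of its Rayleigh quotient over $\cS_{21n+6}\setminus\{0\}$ therefore equals the fermionic ground state energy. The same holds with spin and spin-orbitals. Indeed, a compactly supported function on $(\bR^3\times\{\uparrow,\downarrow\})^n$ can be viewed as a function on $\Omega^n$, where $\Omega$ is a union of two disjoint open cubes. Moreover, the $g_k$ may be taken to be odd polynomials, by the Weierstrass theorem in $C^1$. Linear combinations of odd powers of $21n+6$ adjustable determinants are thus variationally complete.
\end{remark}

The proof uses three lemmas. We call $B(\bfx)=\sum_{i=1}^n b(\bfx_i)$ a one-body sum if $b\in C^\infty(\bR^d)$. If $D$ is a Slater determinant with orbitals $\varphi_l$, then $De^B$ is the Slater determinant with orbitals $e^b\varphi_l$. The first lemma uses this to multiply by one-body sums.

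\begin{lemma}\label{lem:multiply}
    Let $D$ be a Slater determinant with orbitals in $C_c^\infty(\Omega)$. Let $h,h_1,\dots,h_R$ be smooth and odd, and let $\Gamma$, $B$, $B_r$, $\widetilde B_r$ be one-body sums. Then
    \begin{equation*}
        h(D)\big(1+B+\tfrac12\Gamma^2\big)\in\cSbar_4,\qquad\sum_{r=1}^R h_r(D)\big(B_r+\Gamma\widetilde B_r\big)\in\cSbar_{3R+2}.
    \end{equation*}
\end{lemma}

\begin{proof}
    Put $(Th)(t)=\int_0^t h(s)s^{-1}\,ds$. This function is smooth and odd, and $t(Th)'(t)=h(t)$. Hence, for any one-body sums $B$ and $\widetilde B$,
    \begin{align*}
        h(D)B&=\lim_{s\to0}\frac{(Th)(De^{sB})-(Th)(D)}{s},\\
        h(D)\Gamma\widetilde B&=\lim_{s\to0}\frac{(T^2h)(De^{s\Gamma+s\widetilde B})-(T^2h)(De^{s\Gamma})-(T^2h)(De^{s\widetilde B})+(T^2h)(D)}{s^2}.
    \end{align*}
    The limits hold in $C^1$, and all functions are supported in the compact support of $D$. So the limits also hold in $H_a$. Terms that contain the same determinant merge into one odd function of it. The first expression in the lemma uses only $D$, $De^{sB}$, $De^{s\Gamma}$, and $De^{2s\Gamma}$. The second uses $D$, $De^{s\Gamma}$, and three more determinants for each $r$.
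\end{proof}

For $r_1,\dots,r_M\in C_c^\infty(\Omega)$ with disjoint supports and $\bfz\in\bR^M$, the orbitals $\varphi_l=\sum_q z_q^{l-1}r_q$ have the Slater determinant
\begin{equation}\label{eq:D}
    D(\bfx)=\sum_{\bfq\in[M]^n}V_\bfz(\bfq)\prod_{i=1}^n r_{q_i}(\bfx_i).
\end{equation}
At most one term is nonzero at each $\bfx$. Suppose that $r_q=1$ on a box $Q_q$ and that $\bfz$ is separating. Then $h(D)$ can take arbitrary anti-symmetric values on the products of these boxes. However, when a particle leaves its box, $D$ runs through the values that belong to other configurations, and the gradient of $h(D)$ becomes large. The next lemma cancels this oscillation with only three more determinants. The point is that the cancellation is needed only where at most two particles are in a thin layer around the boxes.

\begin{lemma}\label{lem:cells}
    Let $Q_1,\dots,Q_M\subset\Omega$ be pairwise disjoint compact boxes. Let $\rho_q\geq0$ be smooth and supported in $Q_q$, and let $a:[M]^n\to\bR$ be anti-symmetric. Then
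    \begin{equation*}
        F(\bfx)=\sum_{\bfq\in[M]^n}a(\bfq)\prod_{i=1}^n\rho_{q_i}(\bfx_i)
    \end{equation*}
    belongs to $\cSbar_4$.
\end{lemma}

\begin{proof}
    Fix a separating $\bfz$. Let $\delta>0$ be small and put $\tau=\delta^{1/4}$. Below, the constants $C$ do not depend on $\delta$. Write $Q_q^t$ for the closed $t$-neighborhood of $Q_q$ in the maximum norm. For small $\delta$, the sets $Q_q^{3\delta}$ are disjoint and contained in $\Omega$. Choose smooth functions $\zeta_q,\gamma:\bR^d\to[0,1]$, with gradients bounded by $C/\delta$, such that
    \begin{itemize}
        \item $\zeta_q=1$ on $Q_q^{2\delta}$ and $\zeta_q=0$ outside $Q_q^{3\delta}$;
        \item $\gamma=0$ on $\bigcup_qQ_q$ and $\gamma=1$ outside $\bigcup_qQ_q^{\delta}$.
    \end{itemize}
    Define $D$ by \eqref{eq:D} with $r_q=\zeta_q\cdot(\rho_q+\delta)^\tau$. Then $|\nabla D|\leq C/\delta$.

    We next construct an odd function that undoes the power $\tau$. Let $A=(1+\max_q\|\rho_q\|_\infty)^n$. Multiplying $e^u$ by a cutoff gives a smooth function $w$ with $|w|+|w'|\leq C$ such that
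    \begin{equation*}
        w(u)=e^u\ \text{ on }[n\log\delta,\log A],\qquad\operatorname{supp}w\subseteq[n\log\delta-1,\log A+1].
    \end{equation*}
    For each nonzero value $c=V_\bfz(\bfq)$, put $a_c=a(\bfq)$. This is well defined and $a_{-c}=-a_c$, since $\bfz$ is separating. Let
    \begin{equation*}
        h(t)=\sum_c a_c\,w\big(\tau^{-1}\log(t/c)\big),
    \end{equation*}
    where a term is zero when $t/c\leq0$. As $\delta\to0$ we have $\tau\log\delta\to0$, so the support of the term indexed by $c$ shrinks to the point $c$. For small $\delta$ these supports are disjoint. Thus $h$ is smooth and odd, $|h|\leq C$, $|h'|\leq C/\tau$, and
    \begin{equation}\label{eq:decode}
        h(D(\bfx))=a(\bfq)\prod_{i=1}^n\big(\rho_{q_i}(\bfx_i)+\delta\big),\quad\forall~\bfx\in Q_{q_1}^{2\delta}\times\dots\times Q_{q_n}^{2\delta}.
    \end{equation}
    If $\bfq$ has a repeated entry, both sides of \eqref{eq:decode} are zero.

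    Write $\gamma_i=\gamma(\bfx_i)$ and set
    \begin{equation*}
        \chi=1-\sum_i\gamma_i+\sum_{i<j}\gamma_i\gamma_j=1-\sum_i\big(\gamma_i+\tfrac12\gamma_i^2\big)+\tfrac12\Big(\sum_i\gamma_i\Big)^2.
    \end{equation*}
    By Lemma~\ref{lem:multiply}, $F_\delta=h(D)\chi$ belongs to $\cSbar_4$. It remains to prove that $F_\delta\to F$ in $H_a$.

    Both functions vanish unless all particles lie in $\bigcup_qQ_q^{3\delta}$. Divide this region according to the number $\ell$ of particles in the layer $\bigcup_q(Q_q^{3\delta}\setminus Q_q)$, which has measure at most $C\delta$. Note that $F=0$ when $\ell\geq1$. The following gradient bounds hold almost everywhere in each part.
    \begin{itemize}
        \item If $\ell=0$, then $\chi=1$. By \eqref{eq:decode}, $F_\delta-F$ and its gradient are bounded by $C\delta$.
        \item If $\ell\in\{1,2\}$, then at most two of the $\gamma_i$ are nonzero, so $\chi=\prod_i(1-\gamma_i)$. Hence $F_\delta=0$ unless all particles lie in $\bigcup_qQ_q^\delta$. In that case \eqref{eq:decode} applies, and one of its factors is locally equal to the constant $\delta$. So $h(D)$ and its gradient are bounded by $C\delta$, and $|F_\delta|+|\nabla F_\delta|\leq C$. This part has measure at most $C\delta$.
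        \item If $\ell\geq3$, then $|F_\delta|+|\nabla F_\delta|\leq C/(\tau\delta)$. This part has measure at most $C\delta^3$.
    \end{itemize}
    Altogether, $\|F_\delta-F\|_{H^1}^2\leq C(\delta^2+\delta+\delta/\tau^2)\leq C\delta^{1/2}$.
\end{proof}

The third lemma approximates the partial derivatives of the target. Only an $L^2$ estimate is required here, so no cancellation is needed.

\begin{lemma}\label{lem:gradient}
    Let $f\in C_c^\infty(\Omega^n)$ be anti-symmetric and let $\beta>0$. There are a Slater determinant $D$ with orbitals in $C_c^\infty(\Omega)$, a function $\phi\in C_c^\infty(\Omega)$, and smooth odd functions $h_{j,p}$, where $j\in[d]$ and $0\leq p<n$, such that
    \begin{equation*}
        A_{i,j}(\bfx)=\sum_{p=0}^{n-1}h_{j,p}(D(\bfx))\,\phi(\bfx_i)^p
    \end{equation*}
    satisfies $\|A_{i,j}-\partial f/\partial x_{i,j}\|_{L^2}<\beta$ for all $i\in[n]$ and $j\in[d]$.
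\end{lemma}

\begin{proof}
    Let $f$ be supported in $K^n$, where $K\subset\Omega$ is compact. Let $P_1,\dots,P_M\subset\Omega$ be the closed cubes of a fine grid that meet $K$, and let $\bfp_1,\dots,\bfp_M$ be their centers. Define $u_{i,j}$ to be the constant $(\partial f/\partial x_{i,j})(\bfp_{q_1},\dots,\bfp_{q_n})$ on $P_{q_1}\times\dots\times P_{q_n}$ when $\bfq$ has distinct entries, and zero elsewhere. The products with a repeated cube have total measure tending to zero with the mesh size. So $\|u_{i,j}-\partial f/\partial x_{i,j}\|_{L^2}<\beta/2$ for a sufficiently fine grid.

    Fix a separating $\bfz\in\bR^M$. For $\bfq$ with distinct entries, polynomial interpolation gives unique numbers $a_{j,p}(\bfq)$ with
    \begin{equation*}
        \sum_{p=0}^{n-1}a_{j,p}(\bfq)\,z_{q_i}^p=\frac{\partial f}{\partial x_{i,j}}(\bfp_{q_1},\dots,\bfp_{q_n}),\quad\forall~i\in[n].
    \end{equation*}
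    For the other $\bfq$, set $a_{j,p}(\bfq)=0$. Differentiating \eqref{eq:antisym} shows that permuting $\bfq$ by $\sigma$ permutes these equations and multiplies their right-hand sides by $(-1)^\sigma$. Hence $a_{j,p}$ is anti-symmetric, and Lemma~\ref{lem:code} gives smooth odd $h_{j,p}$ with $h_{j,p}\circ V_\bfz=a_{j,p}$.

    Take smooth $r_q:\bR^d\to[0,1]$ supported in the interior of $P_q$. Define $D$ by \eqref{eq:D} and put $\phi=\sum_qz_qr_q$. Let each $r_q$ tend almost everywhere to the indicator function of $P_q$. Then $A_{i,j}\to u_{i,j}$ almost everywhere, with a uniform bound and with supports in a fixed compact set. Dominated convergence completes the proof.
\end{proof}

We now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
    Anti-symmetrization is a bounded projection on $H_0^1(\Omega^n)$, so it is enough to approximate an anti-symmetric $f\in C_c^\infty(\Omega^n)$. Let $f$ be supported in $K^n$ with $K\subset\Omega$ compact. We index the $N$ coordinates by $\nu=(i,j)$. The construction has three small parameters, chosen in the order $\delta$, $\beta$, $\epsilon$. The constants $C$ depend on none of them.

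    \medskip
    \noindent\emph{Step 1: a signed partition of unity made of products.}
    Put $t_k=-1/k$ for $k\in[N+1]$. Lagrange interpolation gives real weights $\lambda_k$ with
    \begin{equation}\label{eq:lagrange}
        \sum_{k=1}^{N+1}\lambda_kP(t_k)=P(0)\quad\text{for all polynomials $P$ of degree at most $N$}.
    \end{equation}
    Fix $v_0\in C_c^\infty((0,1))$ such that each level set $\{v_0=k\}$, $k\in[N+1]$, is a finite nonempty union of closed intervals of positive length. Let $s_k$ be an interior point of $\{v_0=k\}$. For $0<\delta<1/2$ and $y\in\bR$, define
    \begin{equation*}
        v(y)=\sum_{l\in\bZ}v_0\Big(\frac{y-l}{\delta}\Big),\qquad b_k(y)=1+t_kv(y),\qquad c_k(y)=\lfloor y-\delta s_k\rfloor,
    \end{equation*}
    and $e_k(y)=c_k(y)-y$. The functions $v$, $b_k$, $e_k$ are $1$-periodic and bounded by $C$, and $|v'|\leq C/\delta$. Since $b_k$ vanishes near every jump of $c_k$, the product $b_ke_k$ is smooth. Outside $W=\bZ+[0,\delta]$ we have $v=0$, $b_k=1$, and $c_k(y)=\lfloor y\rfloor$ for all $k$. By \eqref{eq:lagrange},
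    \begin{equation}\label{eq:unity}
        \sum_{k=1}^{N+1}\lambda_k\prod_\nu b_k(y_\nu)=1,\quad\forall~\bfy\in\bR^N.
    \end{equation}

    \medskip
    \noindent\emph{Step 2: a first approximation.}
    Let $c_k$ act on vectors entrywise, and put
    \begin{equation*}
        F_k(\bfx)=f\big(\epsilon\,c_k(\bfx/\epsilon)\big)\prod_\nu b_k(x_\nu/\epsilon),\qquad F=\sum_{k=1}^{N+1}\lambda_kF_k.
    \end{equation*}
    The components of $\{y:b_k(y/\epsilon)\neq0\}$ are bounded intervals with pairwise disjoint closures. On each of them, $c_k(y/\epsilon)$ and the sign of $b_k(y/\epsilon)$ are constant. Consider the boxes in $\bR^d$ that are products of $d$ such closures. Only those within distance $2\epsilon$ of $K$ in the maximum norm contribute to $F_k$, and they lie in $\Omega$ when $\epsilon$ is small. For each such box $Q$, let $\rho_Q(\bfy)=\prod_{j=1}^d|b_k(y_j/\epsilon)|$ on $Q$ and $\rho_Q=0$ elsewhere. These functions are smooth. Absorbing the signs into the coefficients, we see that $F_k$ has the form treated in Lemma~\ref{lem:cells}. Therefore
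    \begin{equation}\label{eq:F}
        F\in\cSbar_{4N+4}.
    \end{equation}

    Away from the jumps of $c_k$, Taylor's formula gives
    \begin{equation*}
        f\big(\epsilon\,c_k(\bfx/\epsilon)\big)=f(\bfx)+\epsilon\sum_\nu\partial_\nu f(\bfx)\,e_k(x_\nu/\epsilon)+R_k(\bfx),
    \end{equation*}
    with $|R_k|\leq C\epsilon^2$ and $|\nabla R_k|\leq C\epsilon$. Multiply by $\lambda_k\prod_\nu b_k(x_\nu/\epsilon)$, sum over $k$, and use \eqref{eq:unity}. This yields
    \begin{equation}\label{eq:expansion}
        \Big\|F-f-\epsilon\sum_\nu\partial_\nu f\cdot\Theta_\nu(\cdot/\epsilon)\Big\|_{H^1}\leq\frac{C\epsilon}{\delta},\qquad\Theta_\nu(\bfy)=\sum_k\lambda_ke_k(y_\nu)\prod_\mu b_k(y_\mu).
    \end{equation}
    The oscillating sum in \eqref{eq:expansion} is small in $L^2$, but its gradient is not. The last two steps remove it.

    \medskip
    \noindent\emph{Step 3: truncating the oscillating term.}
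    Expanding the factors with $\mu\neq\nu$ gives
    \begin{equation*}
        \Theta_\nu(\bfy)=\sum_{I\not\ni\nu}\kappa_{|I|}(y_\nu)\prod_{\mu\in I}v(y_\mu),\qquad\kappa_r=\sum_k\lambda_kt_k^r\,b_ke_k,
    \end{equation*}
    where $I$ runs over sets of coordinate indices. The functions $\kappa_r$ are smooth, with $|\kappa_r|\leq C$ and $|\kappa_r'|\leq C/\delta$. Outside $W$ the product $b_ke_k$ does not depend on $k$. By \eqref{eq:lagrange}, $\kappa_r$ therefore vanishes outside $W$ for $1\leq r\leq N$. Keep only the terms with $|I|\leq1$, whose sum is
    \begin{equation*}
        \Theta_\nu^*(\bfy)=\kappa(y_\nu)+\kappa_1(y_\nu)\sum_\mu v(y_\mu),\qquad\kappa=\kappa_0-\kappa_1v.
    \end{equation*}
    The difference $\Theta_\nu-\Theta_\nu^*$ is bounded by $C$, has gradient bounded by $C/\delta$, and vanishes unless at least three coordinates lie in $W$. For $\epsilon\leq1$, the points $\bfx\in K^n$ such that three coordinates of $\bfx/\epsilon$ lie in $W$ form a set of measure at most $C\delta^3$. Hence \eqref{eq:expansion} implies
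    \begin{equation}\label{eq:truncated}
        \limsup_{\epsilon\to0}\Big\|F-f-\epsilon\sum_\nu\partial_\nu f\cdot\Theta^*_\nu(\cdot/\epsilon)\Big\|_{H^1}\leq C\delta^{1/2}.
    \end{equation}

    \medskip
    \noindent\emph{Step 4: subtracting the truncated term.}
    Take $A_\nu=A_{i,j}$ from Lemma~\ref{lem:gradient}. These functions do not depend on $\epsilon$. Put $E=\epsilon\sum_\nu A_\nu\cdot\Theta_\nu^*(\cdot/\epsilon)$. Then
    \begin{equation*}
        E=\sum_{j=1}^d\sum_{p=0}^{n-1}h_{j,p}(D)\big(B_{j,p}+\Gamma\widetilde B_{j,p}\big),
    \end{equation*}
    with the one-body sums
    \begin{equation*}
        B_{j,p}=\epsilon\sum_i\phi(\bfx_i)^p\kappa\Big(\frac{x_{i,j}}{\epsilon}\Big),\quad\widetilde B_{j,p}=\epsilon\sum_i\phi(\bfx_i)^p\kappa_1\Big(\frac{x_{i,j}}{\epsilon}\Big),\quad\Gamma=\sum_{i,j}v\Big(\frac{x_{i,j}}{\epsilon}\Big).
    \end{equation*}
    By Lemma~\ref{lem:multiply}, $E\in\cSbar_{3N+2}$. Together with \eqref{eq:F}, this gives $F-E\in\cSbar_{7N+6}$. Moreover,
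    \begin{equation*}
        \big\|\epsilon(A_\nu-\partial_\nu f)\,\Theta_\nu^*(\cdot/\epsilon)\big\|_{H^1}\leq C\epsilon\|A_\nu-\partial_\nu f\|_{H^1}+C\beta/\delta.
    \end{equation*}
    Combining this with \eqref{eq:truncated}, we obtain
    \begin{equation*}
        \limsup_{\epsilon\to0}\|F-E-f\|_{H^1}\leq C\big(\delta^{1/2}+\beta/\delta\big).
    \end{equation*}
    Taking $\beta=\delta^2$ and letting $\delta\to0$ shows that $f\in\cSbar_{7N+6}$.
\end{proof}

Several devices in this proof are borrowed. The use of $N+1$ shifted grids goes back to \cite{kolmogorov1957}, and \cite{han2022} approximates anti-symmetric functions uniformly by determinants attached to the cells of a grid, with a number of determinants that grows with the accuracy. The identity \eqref{eq:unity} is the interpolation trick of Ben-Or from algebraic complexity; see \cite{nisan1997}. The expansion \eqref{eq:expansion} is modeled on the first-order corrector of periodic homogenization \cite{bensoussan1978}.

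\subsection{A lower bound and the singular locus}

The linear growth in Theorem~\ref{thm:energy} cannot be avoided. This remains true for the multivariate outer functions of \cite{chen2023}, as long as they are locally Lipschitz and the basis functions are Slater determinants with $C^1$ orbitals.

\begin{theorem}\label{thm:lower}
    Given $n\geq2$ and $d\geq1$, let $\Omega\subseteq\bR^d$ be open and nonempty and let $m<nd$. Consider the functions in $H_a$ of the form $G(D_1,\dots,D_m)$, where $G:\bR^m\to\bR$ is locally Lipschitz and the $D_k$ are Slater determinants with orbitals in $C^1(\Omega)$. These functions form a nowhere dense subset of $H_a$.
\end{theorem}

\begin{proof}
    Let $F=G(D_1,\dots,D_m)$. This function is locally Lipschitz, so it is differentiable almost everywhere. If a direction is orthogonal to all $\nabla D_k(\bfx)$, then the derivative of $F$ at $\bfx$ in that direction is zero. Hence
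    \begin{equation}\label{eq:span}
        \nabla F(\bfx)\in\operatorname{span}\{\nabla D_1(\bfx),\dots,\nabla D_m(\bfx)\}\quad\text{for almost every }\bfx.
    \end{equation}

    Since $n\geq2$ and $m<N$, we can fix $M$ with
    \begin{equation}\label{eq:count}
        mM^n+mn^2(d+1)M<NM^n.
    \end{equation}
    For an array $Y=(\bfy_{i,q})_{i\in[n],q\in[M]}$ of points in $\Omega$, let
    \begin{equation*}
        J_F(Y)=\big(\nabla F(\bfy_{1,q_1},\dots,\bfy_{n,q_n})\big)_{\bfq\in[M]^n}\in\bR^{NM^n}.
    \end{equation*}
    By \eqref{eq:span}, for almost every $Y$ the vector $J_F(Y)$ lies in the image of a polynomial map that depends only on $n,d,m,M$. The arguments of this map are the $mM^n$ coefficients in \eqref{eq:span}, together with the values and gradients of the $mn$ orbitals at the $nM$ points $\bfy_{i,q}$. By \eqref{eq:count}, the map has fewer arguments than components, so a nonzero polynomial $P$ vanishes on its image. The image is a cone, so we may take $P$ homogeneous. Thus
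    \begin{equation}\label{eq:relation}
        P(J_F(Y))=0\quad\text{for almost every }Y.
    \end{equation}
    A sequence that converges in $H_a$ has a subsequence whose gradients converge almost everywhere. So \eqref{eq:relation} holds for every $F$ in the closure of the set under consideration.

    Take an array $Y_0$ of $nM$ distinct points. The $M^n$ configurations that it defines and all their permutations are distinct. We can therefore prescribe $J_{f_0}(Y_0)$ arbitrarily for an anti-symmetric $f_0\in C_c^\infty(\Omega^n)$. Choose $f_0$ with $P(J_{f_0}(Y))\neq0$ for all $Y$ near $Y_0$. For any $f\in H_a$, the function $t\mapsto P(J_{f+tf_0}(Y))$ is a polynomial with leading coefficient $P(J_{f_0}(Y))$. Hence $f+tf_0$ satisfies \eqref{eq:relation} for at most $\deg P$ values of $t$, and the closure has empty interior.
\end{proof}

Chen and Lu \cite{chen2023} showed that their representation can lose regularity at the singular locus, where two particles coincide. The same locus prevents us from replacing the energy norm in Theorem~\ref{thm:energy} by the $C^1$ norm.

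\medskip
\paragraph{\textbf{Counterexample for $C^1$ approximation}}
Let $n\geq3$ and let $m$ be arbitrary. For $F\in C^1(\Omega^n)$, consider the kernel
\begin{equation*}
    K_F(\bfy;\bfx_3,\dots,\bfx_n)=\frac{\partial F}{\partial x_{1,1}}(\bfy,\bfy,\bfx_3,\dots,\bfx_n).
\end{equation*}
Every Slater determinant vanishes where $\bfx_1=\bfx_2$. So for $F=\sum_kg_k(D_k)\in\cS_m$ we have $K_F=\sum_kg_k'(0)K_{D_k}$. Expanding each determinant along its first two rows shows that $K_F$ is a sum of $m\binom n2$ products of a function of $\bfy$ and a function of $(\bfx_3,\dots,\bfx_n)$. Every matrix of values of $K_F$ therefore has rank at most $m\binom n2$, and this bound passes to $C^1$ limits.

Now take $R>m\binom n2$ disjoint balls in $\Omega$. For each ball, choose a Slater determinant with a nonzero kernel whose orbitals are smooth and supported in that ball, and let $f$ be the sum of these determinants. Then $K_f$ has an invertible diagonal $R\times R$ matrix of values. Thus $f$ is not a $C^1$ limit of functions in $\cS_m$, although it belongs to $\cSbar_{7nd+6}$.

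\end{document}
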